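# Beyond FIFO: Packet Delay Bounds from Arrival and Service Curves Alone, Exact for Leaky-Bucket Traffic in Rate-Latency Tandems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In network calculus, a min-plus service curve is regarded as giving no finite delay bound unless the system is FIFO. We show that for packets it does, above a sharp threshold on the packet length. Consider leaky-bucket input of rate $\rho$ and any service curve $\beta$. The delay of a packet of length $l$ is bounded under every service order if $\rho<\inf_{u>0}(l+\beta(u))/u$, and the exact bound is infinite if the inequality is reversed. We find the exact bound for one system with leaky-bucket input and any service curve, and for one system with a concave arrival curve and rate-latency service. Our main result is the exact end-to-end bound for leaky-bucket input to any tandem of non-FIFO rate-latency nodes, without cross traffic, in which each node meets the threshold. It pays the burst only once, and it stays finite where the concatenated service curve gives no bound. With cross traffic, we obtain a node-by-node threshold and explicit upper and lower bounds. Here *exact* means valid, and approached by packet traces when the arrival curve is raised by an arbitrarily small constant and the other packets may be arbitrarily short.

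## I. Introduction

Network calculus derives delay guarantees from an arrival curve for the traffic and a service curve for the system [1]–[3]. Its classical bound concerns virtual delay. Recently, Jiang [4] showed that the same two curves yield a better bound when the delay of a packet is analyzed directly. For a leaky bucket and a rate-latency curve of rate $R$, a packet of length $l$ gains $l/R$. That analysis retains one assumption besides the curves: the system is FIFO.

This assumption fails in systems with parallel paths, retransmissions or unknown internal scheduling, and removing it is a known difficulty. Rizzo and Le Boudec [5] showed that the usual concatenation bound for guaranteed-rate nodes is invalid without FIFO. Schmitt et al. [6] identified a dilemma: min-plus service curves concatenate but give infinite non-FIFO delay bounds, while strict service curves give finite bounds but do not concatenate.

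Existing remedies add information, such as a new type of service curve [6] or strict service at every node [7]. Even when each flow is FIFO and only the multiplexing order is unknown, recent treatments of min-plus servers require a minimal arrival curve [8] or a sub-additive service curve [9]. The latter excludes any positive latency.

In this work, we show that no added information is needed when the packet is long enough. A system that withholds a packet of length $l$ has backlog at least $l$. Its service curve permits this only while enough new traffic keeps arriving, and the arrival curve limits that traffic. From this observation we obtain the following results, none of which assumes anything about service order.

- For leaky-bucket input and any service curve, we find the threshold for finite delay (Theorem 1) and the exact bound (Theorem 2).
- For rate-latency service $R(t-T)^+$, we find the exact bound for every concave arrival curve, and for every arrival curve if $l\le RT$ (Proposition 1).
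- For leaky-bucket input of rate $\rho$ to a rate-latency tandem without cross traffic, with $\rho<R_h$ and $\rho T_h<l$ at every node $h$, we find the exact end-to-end bound (Theorem 3). A closed form gives it to within the effect of one packet of burst, for any number of nodes (Corollary 2).
- With leaky-bucket cross traffic, the threshold still applies node by node. We give an explicit bound whose burst coefficients are optimal when no flow leaves the path early (Theorem 4).

Thus, without FIFO, packet-level analysis turns an infinite bound into a finite one.

Several tools come from earlier work. The sub-additive closure of $l+\beta$ is the curve used in window flow control with window $l$ [1], [10]; here the packet plays the role of the window. Applying the service inequality again at its own minimizer is also done in [9]. The telescoping in Theorem 4 is the pay-multiplexing-only-once argument [11]. Our linear closed forms have the shape of those for strict service curves [7], [12], with different rates.

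Section II gives the model and defines exactness. Section III relates packet delay to backlog. Sections IV and V treat one system and a tandem, Section VI presents a case study, and Section VII concludes.

## II. System Model and the FIFO Delay Bound

### A. The System

Packets have positive lengths, and each arrives and departs as a whole. There is a first arrival, and every bounded interval contains finitely many arrivals. Packets are not dropped, and they may depart in any order. For $t\in\mathbb R$, let $A(t)$ and $A^*(t)$ be the total lengths of the packets that arrive and depart strictly before $t$. The arrival curve $\alpha$ and the service curve $\beta$ require

$$A(t)-A(s)\le\alpha(t-s)\quad(s\le t),$$

$$A^*(t)\ge (A\otimes\beta)(t)\equiv\inf_{s\le t}\{A(s)+\beta(t-s)\}.$$

Both curves are finite, non-negative and non-decreasing. As usual, $\beta$ is left-continuous with $\beta(0)=0$. The infimum is then attained, since it is that of a lower semicontinuous function and can be restricted to a compact interval. The service curve is not assumed to be strict.

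We follow one *tagged packet*, with length $l\le\alpha(0+)$, arrival time $a$, departure time $d\in[a,\infty]$ and delay $D=d-a$. Nothing is assumed about the lengths of the other packets.

A leaky-bucket curve is $\alpha(t)=\sigma+\rho t$ with $\rho>0$. A rate-latency curve is $\beta(t)=R(t-T)^+$ with $R,T>0$.

### B. The FIFO Bound and Exactness

For these two curve types with $\rho\le R$, the FIFO bound of [4] is

$$D\le\frac{\sigma+RT-l}{R}.\tag{1}$$

We call a bound $\Delta\in[0,\infty]$ *exact* if both of the following hold.

1. Every trace with the given curves has $D\le\Delta$.
2. For every $\eta>0$ and $D_0<\Delta$, some packet trace with the given service curves and arrival curve $\alpha+\eta$ has $D\ge D_0$.

For a leaky bucket with $\sigma>l$, the supremum of $D$ then lies between $\Delta(\sigma-)$ and $\Delta(\sigma)$. Our bounds are monotone in $\sigma$, so they equal this supremum except at countably many values of $\sigma$ at most.

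In constructions, $\varepsilon$ is a small number such that $l/\varepsilon$ is an integer. We write $\lceil x\rceil_\varepsilon$ for $x$ rounded up to a multiple of $\varepsilon$.

## III. Relationship between Packet Delay and Virtual Backlog

Call $A(t)-(A\otimes\beta)(t)$ the *virtual backlog*. It is the largest backlog that the service curve permits at time $t$. Without FIFO, it takes over the role of virtual delay.

**Lemma 1.** *For every finite $t\in(a,d]$,*

$$A(t)\ge l+(A\otimes\beta)(t).\tag{2}$$

*Conversely, suppose an input satisfies (2) on $(a,d]$. Then releasing the tagged packet at $d$ and every other packet on arrival respects $\beta$.*

*Proof.* For $t\in(a,d]$, the tagged packet is counted in $A(t)$ and not in $A^*(t)$. Hence $A(t)\ge l+A^*(t)$, which gives (2). In the converse, $A^*=A-l$ on $(a,d]$ and $A^*=A\ge A\otimes\beta$ elsewhere. ∎

Define the *holding curve* and the *holding rate* for length $l$ by

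$$\Gamma(t)=\inf\Big\{(k-1)l+\sum_{i=1}^k\beta(u_i)\Big\},\qquad r=\inf_{u>0}\frac{l+\beta(u)}{u}.\tag{3}$$

The first infimum is over $k\ge1$ and $u_i\ge0$ with $\sum_i u_i=t$. Directly from the definitions,

$$\Gamma\le\beta,\qquad \Gamma(x+y)\le\Gamma(x)+l+\Gamma(y),\qquad l+\Gamma(t)\ge rt.\tag{4}$$

**Lemma 2.** *For every finite $t\le d$, there is $s\le\min\{t,a\}$ with $A^*(t)\ge A(s)+\Gamma(t-s)$.*

*Proof.* Put $s_0=t$, and successively choose $s_{i+1}\le s_i$ with

$$A^*(s_i)\ge A(s_{i+1})+\beta(s_i-s_{i+1}).$$

Stop at the first $k\ge1$ with $s_k\le a$. Whenever $s_i>a$, we have $A(s_i)\ge l+A^*(s_i)\ge l+A(s_{i+1})$. Since $A\ge0$, the process stops. Combining the inequalities gives

$$A^*(t)\ge A(s_k)+(k-1)l+\sum_{i=0}^{k-1}\beta(s_i-s_{i+1}).$$

Take $s=s_k$. ∎

**Theorem 1.** *For any $\alpha$ and $\beta$, and under any service order,*

$$D\le\sup\{t\ge0:\ l+\Gamma(t)\le\alpha(t)\},$$

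*with $\sup\emptyset=0$. For $\alpha(t)=\sigma+\rho t$, we have $D\le\sigma/(r-\rho)$ if $\rho<r$, and the exact bound is infinite if $\rho>r$.*

*Proof.* For finite $t\in(a,d]$, Lemma 2 gives $s\le a$ with

$$\alpha(t-s)\ge A(t)-A(s)\ge l+A^*(t)-A(s)\ge l+\Gamma(t-s).$$

Since $t-a\le t-s$, the first claim follows. The second follows from (4).

If $\rho>r$, choose $u>0$ and $\varepsilon\le\eta$ with $l+\beta(u)+\varepsilon\le\rho u$. From time $-u$ on, send a packet of length $\varepsilon$ every $\varepsilon/\rho$ time units. Add the tagged packet at time $0$. This input has arrival curve $l+\varepsilon+\rho t$. For all $t>0$,

$$A(t)-A(t-u)\ge\rho u-\varepsilon\ge l+\beta(u).$$

By Lemma 1, the tagged packet can be held forever. ∎

**Remark 1:** *For rate-latency service, $r=\min\{R,l/T\}$. This tends to zero with $l$, which explains why fluid analysis finds no finite bound.*

## IV. Exact Packet Delay Bound for One System

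### A. Arbitrary Service Curves

Theorem 1 settles leaky-bucket input with $\rho>r$. For $\rho\le r$, the exact bound must also account for traffic sent before the tagged packet. Define

$$\theta(t)=\Big(\inf_{u\ge0}\{\beta(t+u)-\rho u\}\Big)^+,$$

$$E(t)=\inf\Big\{kl+\theta(u_1)+\sum_{i=2}^k\beta(u_i)\Big\},\tag{5}$$

where the infimum in (5) has the same range as the first one in (3).

**Theorem 2.** *For $\alpha(t)=\sigma+\rho t$ and any service curve with $\rho\le r$, the exact bound is*

$$\Delta=\sup\{x\ge0:\ E(t)\le\sigma+\rho t\ \text{ for all }t\in(0,x]\}.$$

*Proof.* First, we prove validity. Let $a=0$ and fix a finite $t\in(0,d]$. Put

$$f=A-\inf_{s\le t}\{A(s)-\rho s\}.$$

Then $f(s)\ge\rho s$ for $s\le t$, and the arrival curve gives $f(t)\le\sigma+\rho t$. The points $s_0,\dots,s_k$ from the proof of Lemma 2 satisfy

$$f(s_i)\ge l+f(s_{i+1})+\beta(s_i-s_{i+1}),\qquad 0\le i<k.$$

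In the last of these, $s_k\le0$ and $f(s_k)\ge\rho s_k$. Also $f(s_{k-1})\ge f(0)+l\ge l$, because the tagged packet arrives at $0$. Hence $f(s_{k-1})\ge l+\theta(s_{k-1})$. Adding the other inequalities gives $E(t)\le f(t)\le\sigma+\rho t$. So $D\le\Delta$.

Next, fix $0<D_0<\Delta$. We construct an input $\hat A$, up to an additive constant. Let $\hat A(s)=\lceil\rho s\rceil_\varepsilon$ on $[-V,0]$, and let it be constant before $-V$. Put

$$\hat\theta(t)=\Big(\inf_{s\le0}\{\hat A(s)+\lceil\beta(t-s)\rceil_\varepsilon\}\Big)^+ .$$

For large $V$, we have $\theta\le\hat\theta\le\theta+3\varepsilon$ on $[0,D_0]$. Indeed, the infimum defining $\theta(t)$ equals $\rho t+\inf_{v\ge t}\{\beta(v)-\rho v\}$, and $\beta(v)-\rho v\ge-l$. Choose $V\ge D_0$ so that the infimum over $[D_0,V]$ is within $\varepsilon$ of that over $[D_0,\infty)$. Truncation then costs at most $\varepsilon$ for every $t\le D_0$, and rounding costs at most $2\varepsilon$.

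On $(0,D_0]$, define $\hat A$ by (5) with $\hat\theta$ and $\lceil\beta\rceil_\varepsilon$ in place of $\theta$ and $\beta$. Keep it constant afterwards. Only finitely many $k$ matter, so $\hat A$ is a finite minimum of convolutions of non-decreasing left-continuous functions, and it has these two properties. Its values are multiples of $\varepsilon$, and it jumps by at least $l$ at time $0$. It therefore describes the tagged packet together with packets of length $\varepsilon$.

Condition (2) holds on $(0,D_0]$. If a minimizing decomposition of $t$ has $k=1$, this follows from the definition of $\hat\theta$. Otherwise, removing its last piece gives $\hat A(t)\ge l+\hat A(t-u_k)+\beta(u_k)$.

Finally, $\rho\le r$ implies $l+\beta(u)\ge\rho u$ and $l+\theta(u)\ge\rho u$, so $E(t)\ge\rho t$. For $t\le D_0$, only $k\le\kappa\equiv(\sigma+\rho D_0)/l$ matter in $E(t)$. Hence

$$\rho t\le\hat A(t)\le\sigma+\rho t+(\kappa+2)\varepsilon,\qquad -V\le t\le D_0.$$

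The input thus has arrival curve $\alpha+(\kappa+2)\varepsilon$, and Lemma 1 gives a trace with delay $D_0$. ∎

### B. Exemplification

Now let $\beta(t)=R(t-T)^+$. Then

$$\Gamma(t)=\min_{k\ge1}\{(k-1)l+R(t-kT)^+\}\ \ge\ r(t-T)^+,\tag{6}$$

where the inequality uses $l\ge rT$ and $R\ge r$. In particular, $\Gamma=0$ on $[0,T]$, and

$$\Gamma(t)=\min\{\beta(t),\ l+\Gamma(t-T)\},\qquad t>T.\tag{7}$$

If $l\ge RT$, then $\Gamma=\beta$. If $l<RT$, then for each $k\ge1$, $\Gamma$ rises with slope $R$ from $(k-1)l$ to $kl$ on $[kT,kT+l/R]$, and stays constant until $(k+1)T$.

In Lemma 2, the starting point $s$ depends on $t$. For rate-latency service, one starting point works for a whole interval. This is what makes an exact tandem analysis possible.

**Lemma 3.** *Let $\beta(t)=R(t-T)^+$, let $\tau\le d$ be finite, and put $y=\min\{\tau-T,a\}$. Let $s$ minimize $A(z)-Rz$ over $z\le y$. Then*

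$$A^*(t)\ge A(s)+\Gamma(t-s)\qquad\text{for all }t\in[s+T,\tau].$$

*If also $t\le a+T$, the inequality holds with $\beta$ in place of $\Gamma$.*

*Proof.* The minimizer exists because $A(z)-Rz$ is lower semicontinuous and tends to $\infty$ as $z\to-\infty$.

We use induction on $\lceil(t-s)/T\rceil$. Since $\beta$ vanishes on $[0,T]$, there is $z\le t-T$ with

$$A^*(t)\ge A(z)+R(t-T-z).$$

If $z\le y$, the choice of $s$ gives $A^*(t)\ge A(s)+\beta(t-s)$. This case always applies when $t\le a+T$.

If $z>y$, then $y=a$ and $s\le a<z\le d$. We claim that $A(z)\ge A(s)+l+\Gamma(z-s)$. For $z<s+T$, this holds because the tagged packet arrives in $[s,z)$ and $\Gamma(z-s)=0$. For $z\ge s+T$, it follows from $A(z)\ge l+A^*(z)$ and the induction hypothesis. Therefore, by (4),

$$A^*(t)\ge A(s)+\Gamma(z-s)+l+\beta(t-z)\ge A(s)+\Gamma(t-s).\qquad∎$$

**Proposition 1.** *Let $\beta(t)=R(t-T)^+$. If $\alpha$ is concave, or if $\alpha$ is arbitrary and $l\le RT$, the exact bound is*

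$$\Delta=\sup\{x\ge0:\ l+\Gamma(t)\le\alpha(t)\ \text{ for all }t\in(0,x]\}.$$

*Proof.* Since $\Delta\ge T$, we may assume $D>T$. Apply Lemma 3 with a finite $\tau\in(a+T,d]$, so that $y=a$, and put $x_0=a-s$. For validity, it suffices to prove $\alpha(x)\ge l+\Gamma(x)$ for $T<x\le\tau-s$.

If $x>x_0$, this follows from $A(s+x)\ge l+A^*(s+x)$ and Lemma 3.

If $x\le x_0$, the choice of $s$ gives $\alpha(x)\ge A(s+x)-A(s)\ge Rx$. When $l\le RT$, this is at least $l+\beta(x)$. When $\alpha$ is concave, use instead $\alpha(0+)\ge l$ and $\alpha(x_0+)\ge A(a+)-A(s)\ge l+Rx_0$. Together they give $\alpha(x)\ge l+Rx$.

For the converse, fix $0<D_0<\Delta$. Let $A=l+\lceil\Gamma\rceil_\varepsilon$ on $(0,D_0]$, with $A$ zero before and constant after. By (7), it satisfies (2) on $(0,D_0]$. By (4), it has arrival curve $\alpha+\varepsilon$. Apply Lemma 1. ∎

**Corollary 1.** *Let $\alpha(t)=\sigma+\rho t$ and $\beta(t)=R(t-T)^+$ with $\rho<R$. The exact bound is infinite if $l\le\rho T$. Otherwise it is*

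$$\Delta(\sigma;R,T)=\frac{\sigma+RT-l+K\,(RT-l)^+}{R-\rho},\qquad K=\left\lfloor\frac{\sigma-l+\rho l/R}{l-\rho T}\right\rfloor.\tag{8}$$

*Proof.* If $l\le\rho T$, then $l+\Gamma(t)\le l\lceil t/T\rceil\le\sigma+\rho t$ for all $t>0$. If $l\ge RT$, solve $l+R(t-T)=\sigma+\rho t$.

In the remaining case, the top of the $k$th ramp of $l+\Gamma$ is at or below $\alpha$ exactly when $(k+1)l\le\sigma+\rho(kT+l/R)$, that is, when $k\le K$. The crossing is therefore on ramp $K+1$, where

$$(K+1)l+R\big(t-(K+1)T\big)=\sigma+\rho t.$$

Solving for $t$ gives (8). ∎

Compared with (1), dropping FIFO replaces $R$ by $R-\rho$ in the denominator and adds the term $K(RT-l)^+$.

## V. Exact Packet Delay Bound for a Tandem

### A. The End-to-End Bound

Input with arrival curve $\sigma+\rho t$ crosses nodes $1,\dots,H$. Node $h$ offers the min-plus service curve $\beta_h(t)=R_h(t-T_h)^+$ and may reorder packets freely. Let $\Gamma_h$ and $r_h$ be its holding curve and holding rate. Put

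$$S_h=T_1+\dots+T_h,\qquad S_0=0,\qquad \psi_h(x)=\Gamma_h(x)-\rho x.$$

If $\rho>R_h$ or $\rho T_h\ge l$ at some node, the exact bound is infinite. This follows from Theorem 1 and Proposition 1, since the other nodes may forward instantly. We assume $\rho<r_h$ for all $h$. Then (6) gives

$$\psi_h(x)\ge(r_h-\rho)(x-T_h)^+-\rho T_h\ \ge\ \psi_h(T_h).\tag{9}$$

Call $(u_1,\dots,u_H)$ *feasible* if $u_h\ge T_h$ for all $h$, and

$$\sum_{k<h}\psi_k(u_k)+\psi_h(x)\le\sigma-l\qquad(1\le h\le H,\ 0\le x\le u_h).\tag{10}$$

The feasible set contains $(T_1,\dots,T_H)$. It is compact, by (9) and continuity.

**Theorem 3.** *For this tandem, with $\rho<R_h$ and $\rho T_h<l$ for all $h$, the exact end-to-end bound is*

$$\Delta_H=\max\{u_1+\dots+u_H:\ (u_1,\dots,u_H)\text{ is feasible}\}.$$

*Proof.* Let $A_0$ be the input and $A_h$ the output of node $h$. The tagged packet enters at $t_0$ and leaves node $h$ at $t_h$.

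*Validity.* By the standard output bound [2], the input to node $h$ has arrival curve $\sigma+\rho S_{h-1}+\rho t$. So all $t_h$ are finite, by Theorem 1. We may assume $t_H>t_0$.

Put $\tau_H=t_H$. For $h=H,\dots,1$, apply Lemma 3 at node $h$ with $\tau=\tau_h$, and call the resulting point $\tau_{h-1}$. Then $\tau_{h-1}\le t_{h-1}$, so the next application is allowed, and $u_h\equiv\tau_h-\tau_{h-1}\ge T_h$. Chaining the inequalities gives

$$A_h(\tau_{h-1}+x)\ge A_0(\tau_0)+\sum_{k<h}\Gamma_k(u_k)+\Gamma_h(x),\qquad T_h\le x\le u_h.\tag{11}$$

If $t=\tau_{h-1}+x$ exceeds $t_0$, then $t_0<t\le t_h$, and so $A_0(t)\ge l+A_h(t)$. With the arrival curve on $[\tau_0,t)$, (11) then yields (10) for this pair $(h,x)$.

It remains to handle the part of the chain before $t_0$. Let $j\ge1$ be the first index with $\tau_j>t_0$. Define $u'_k=T_k$ for $k<j$ and $u'_k=u_k$ for $k\ge j$. Then

$$\sum_k u'_k\ge t_H-\tau_{j-1}\ge t_H-t_0,$$

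so it suffices to show that $u'$ is feasible. By (9), the constraints already proved remain true for $u'$. There are three other cases.

1. If $h\le j$ and $x\le T_h$, every term on the left of (10) is non-positive.
2. If $h>j$ and $x\le T_h$, then $\psi_h(x)\le0$. The constraint follows from the one for $(h-1,u_{h-1})$.
3. Let $h=j$ and $T_j\le x\le x_0\equiv t_0-\tau_{j-1}$. By the last statement of Lemma 3, (11) holds at $x_0$ with $\beta_j(x_0)$ in place of $\Gamma_j(x_0)$. Since $A_0(t_0+)\ge l+A_j(t_0)$, the arrival curve gives
$$\sum_{k<j}\psi_k(u_k)+\beta_j(x_0)-\rho x_0\le\sigma-l.$$
As $R_j>\rho$, we have $\psi_j(x)\le\beta_j(x)-\rho x\le\beta_j(x_0)-\rho x_0$. With (9), the constraint follows.

*Construction.* Let $u$ be feasible, and put $t_0=0$ and $t_h=u_1+\dots+u_h$. Define

$$N(t)=\sum_{k<h}\lceil\Gamma_k(u_k)\rceil_\varepsilon+\lceil\Gamma_h(t-t_{h-1})\rceil_\varepsilon,\qquad t_{h-1}<t\le t_h,$$

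with $N=0$ for $t\le0$ and $N$ constant after $t_H$. For $0\le h\le H$, set

$$N_h(t)=\max\big\{N(t),\ \lceil\rho(t-S_h)-l\rceil_\varepsilon\big\},\qquad A_h(t)=N_h(t)+l\,\mathbf 1_{\{t>t_h\}}.$$

The functions $N_0\ge\dots\ge N_H$ are non-decreasing and left-continuous, and their values are multiples of $\varepsilon$. They describe packets of length $\varepsilon$, the $i$th of which passes point $h$ at time $\inf\{t:N_h(t)\ge i\varepsilon\}$. The tagged packet passes point $h$ at time $t_h$.

By (10), we have $\rho t\le A_0(t)\le\sigma+\rho t+H\varepsilon$ for $t\ge0$. So the input has arrival curve $\alpha+H\varepsilon$.

For $t\le t_h$, (9) and $\rho T_h<l$ give

$$N(t)\ge\rho(t-S_h)>\rho(t-S_{h-1})-l.$$

Hence $N_{h-1}=N_h=N$ up to time $t_h$. We now check the service curve of node $h$.

1. For $t\le t_{h-1}$, we have $A_h(t)=A_{h-1}(t)$.
2. For $t>t_h$, we have $A_h(t)\ge A_{h-1}(t-T_h)$, because $N_h(t)\ge N_{h-1}(t-T_h)$.
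3. Let $t=t_{h-1}+x$ with $0<x\le u_h$. If $\Gamma_h(x)=\beta_h(x)$, then $A_h(t)\ge A_{h-1}(t_{h-1})+\beta_h(x)$. Otherwise $x>T_h$, and (7) gives $A_h(t)=A_{h-1}(t-T_h)$.

In each case, $A_h(t)\ge(A_{h-1}\otimes\beta_h)(t)$. The tagged packet has delay $\sum_h u_h$. ∎

### B. Closed Forms

Put $w_h=\max_{k\ge h}1/(r_k-\rho)$ and $w_{H+1}=0$, and define

$$\Delta^+=S_H+(\sigma-l)\,w_1+\rho\sum_{h=1}^H T_hw_h .$$

**Corollary 2.** *Under the assumptions of Theorem 3,*

$$\Delta^+-l\,w_1\le\Delta_H\le\Delta^+.$$

*If $l\ge R_hT_h$ for all $h$, then $\Delta_H=\Delta^+$.*

*Proof.* For a feasible $u$, put

$$z_h=(r_h-\rho)(u_h-T_h),\qquad Z_h=\sum_{k\le h}z_k,\qquad B_h=\sigma-l+\rho S_h.$$

By (9) and (10), $Z_h\le B_h$. Since $w_h$ is non-increasing, summation by parts gives

$$\sum_h(u_h-T_h)\le\sum_h z_hw_h=\sum_h Z_h(w_h-w_{h+1})\le\sum_h B_h(w_h-w_{h+1}).\tag{12}$$

The last sum equals $\Delta^+-S_H$.

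For the lower bound, choose $u_1,u_2,\dots$ in order, as follows.

- If $w_h=w_{h+1}$, take $u_h=T_h$.
- If $w_h>w_{h+1}$ and $l\ge R_hT_h$, choose $u_h$ so that $Z_h=B_h$.
- If $w_h>w_{h+1}$ and $l<R_hT_h$, take $u_h=(n+1)T_h$, where $n\ge0$ is the least integer with $Z_{h-1}+n(l-\rho T_h)>B_h-l$.

In each case $\psi_h(u_h)=z_h-\rho T_h$. So (10) reads

$$Z_{h-1}+\psi_h(x)+\rho T_h\le B_h.$$

For $x\le T_h$, this follows from $Z_{h-1}\le B_{h-1}$, which holds by induction. For $x>T_h$ in the second case, the left side increases linearly to $B_h$. In the third case, let $x\in[iT_h,(i+1)T_h]$ with $1\le i\le n$. The left side is then at most $Z_{h-1}+(i-1)(l-\rho T_h)+l$, which is at most $B_h$ by the choice of $n$. Thus $u$ is feasible.

For this $u$, the first inequality in (12) is an equality, and $Z_h\ge B_h-l$ whenever $w_h>w_{h+1}$. The total loss in (12) is therefore at most $lw_1$. It is zero if the third case never occurs. ∎

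**Corollary 3.** *Under the assumptions of Theorem 3, suppose $R_H\le R_h$ and $T_H\ge T_h$ for all $h$, as holds for identical nodes. Then, with $\Delta$ from (8),*

$$\Delta_H=S_{H-1}+\Delta(\sigma+\rho S_{H-1};R_H,T_H).$$

*Proof.* This value is attained by taking $u_h=T_h$ for $h<H$ and $u_H$ as large as (10) allows.

For the converse, extend each $\Gamma_k$ by zero to negative arguments. Then (6) gives

$$\Gamma_k(v)+\Gamma_H(x)\ge\Gamma_H(x+v-T_k).$$

Indeed, if indices $i$ and $j$ attain the two minima on the left, use the index $i+j-1$ on the right. Apply this for $k=1,\dots,H-1$, with argument $0$ for the nodes after $h$. We get

$$\sum_{k<h}\Gamma_k(u_k)+\Gamma_h(x)\ge\Gamma_H(t-S_{H-1}),\qquad t=\sum_{k<h}u_k+x.$$

So feasibility implies $l+\Gamma_H(v)\le\sigma+\rho S_{H-1}+\rho v$ for $0<v\le\sum_h u_h-S_{H-1}$. The claim follows from Proposition 1 and Corollary 1. ∎

**Remark 2:** *The burst is paid once, with coefficient $w_1$. For identical nodes, $\Delta_H$ grows linearly in $H$, while the sum of the per-node bounds grows quadratically. The concatenated curve $\beta_1\otimes\dots\otimes\beta_H$ has latency $S_H$, so it gives no finite bound once $\rho S_H\ge l$.*

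### C. Cross Traffic

Now let finitely many flows share the rate-latency nodes. Flow $f$ crosses a set $P_f$ of consecutive nodes starting at node $i(f)$, where it has arrival curve $\sigma_f+\rho_ft$. Flow $0$ contains the tagged packet and crosses all nodes. Each $\beta_h$ is offered to the aggregate at node $h$. Put

$$\lambda_h=\sum_{f:\,h\in P_f}\rho_f,\qquad \mu_h=r_h-\lambda_h,\qquad b_0=\sigma_0-l,\qquad b_f=\sigma_f\ \ (f\ne0).$$

**Theorem 4.** *If $\mu_h>0$ for all $h$, then under any service order, with $w_h=\max_{k\ge h}1/\mu_k$,*

$$D\le S_H+\sum_f b_f\,w_{i(f)}+\sum_h\lambda_hT_h\,w_h.\tag{13}$$

*Conversely, let every $\sigma_f$ be raised by any $\eta>0$. If all $\mu_h>0$, there are traces whose delays approach $\sum_f b_f\max_{h\in P_f}1/\mu_h$. If some $\mu_h<0$, there is a trace with infinite delay.*

*Proof.* Define $t_h$ as before and take a finite $\tau_H\in(t_0,t_H]$. Apply Lemma 2 at nodes $H,\dots,1$. (At a node that the tagged packet never reaches, the service curve itself gives its conclusion.) This yields times $\tau_{h-1}\le\min\{\tau_h,t_{h-1}\}$ such that the output of node $h$ by $\tau_h$ exceeds its input by $\tau_{h-1}$ by at least $\Gamma_h(u_h)$, where $u_h=\tau_h-\tau_{h-1}$.

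Let $j$ be the first index with $\tau_j>t_0$. For $h\ge j$, add these inequalities over nodes $1,\dots,h$. The terms of a flow $f$ that crosses nodes $i,\dots,i'$ among them telescope to at most $\sigma_f+\rho_f(\tau_{i'}-\tau_{i-1})$. For flow $0$ we can subtract $l$, because $t_0<\tau_h\le t_h$.

Put $y_k=(u_k-T_k)^+$ for $k\ge j$ and $y_k=0$ for $k<j$. With (6), we obtain

$$\sum_{k\le h}\mu_ky_k\le\sum_{f:\,i(f)\le h}b_f+\sum_{k\le h}\lambda_kT_k.$$

This also holds trivially for $h<j$. Since $\tau_H-t_0\le S_H+\sum_k y_k$, summation by parts as in (12) gives (13).

For the converse, assign each flow to a node of $P_f$ with least $\mu_h$, and fix $\delta>0$. Hold the tagged packet at node $h$ for the time $\sum b_f/(\mu_h+\delta)$, where the sum is over the flows assigned to $h$. Forward all other packets instantly.

Every flow sends at rate $\rho_f$ from time $t_0$ on. It also sends $b_f$ at a constant rate during the stay at its assigned node. Round these cumulative amounts up to multiples of $\varepsilon$, where $\varepsilon\le\eta$ and $F\varepsilon\le\delta\min_hT_h$, and $F$ is the number of flows. The raised arrival curves are respected.

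In any interval of length $x$ within its stay, node $h$ receives at least $(r_h+\delta)x-F\varepsilon$ besides the tagged packet. If $t-t_{h-1}\le T_h$ or $r_h=R_h$, then (2) holds with $s=t_{h-1}$ in the convolution. Otherwise $r_h=l/T_h$, and (2) holds with $s=t-T_h$. Apply Lemma 1 at each node and let $\delta\to0$.

If $\mu_h<0$, the same check with $\delta=-\mu_h$ shows that the steady traffic alone lets node $h$ hold the packet forever. ∎

When every flow stays on the path until node $H$, the coefficients of the $b_f$ in the two bounds coincide.

The threshold also extends to any feed-forward network of rate-latency nodes with leaky-bucket sources and load below the service rate at every node. There, each node increases the burst of a flow by at most its finite backlog bound. Hence (13) applies, with a flow that leaves and rejoins the path counted as a new flow. A packet therefore has bounded delay if $l>\lambda_hT_h$ at every node of its path.

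## VI. Case Study

### A. The Case

We take the curves of the time-sensitive networking example in [4]: $\sigma=2500$ bytes, $\rho=40$ Mb/s, $R=100$ Mb/s and $T=243.36\ \mu$s. Its Streams J and K have frames of 1500 and 1000 bytes. We retain only the aggregate curves and the length of the tagged frame, and consider $H$ identical nodes with unknown service order.

### B. Quantitative Comparison

The threshold is $\rho T=1216.8$ bytes. The curves therefore allow a frame of Stream K to be held forever, while they bound the delay of every frame of Stream J. Table I gives the bounds for Stream J. The per-node sum applies (8) with burst $\sigma+(h-1)\rho T$ at node $h$.

**Table I. Delay bounds for Stream J, to the nearest $\mu$s**

| Bound | $H=1$ | $H=2$ | $H=5$ | $H=10$ |
|---|---|---|---|---|
| FIFO, from [4] | 323 | 567 | 1297 | 2514 |
| Any order, fluid analysis | ∞ | ∞ | ∞ | ∞ |
| Any order, (8) with the concatenated curve | 1567 | ∞ | ∞ | ∞ |
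| Any order, per-node sum of (8) | 1567 | 4119 | 18298 | 63062 |
| Any order, exact (Corollary 3) | 1567 | 2795 | 6685 | 13236 |

In this example, the exact bound is about five times the FIFO bound at each path length. Concatenating the service curves loses finiteness at two nodes. Adding the per-node bounds overestimates by a factor of almost five at ten nodes.

## VII. Conclusion

Arrival curves and min-plus service curves bound packet delay without any assumption on service order, provided that the arrival rate is below a holding rate determined by the packet length. We obtained the exact bound for one system with leaky-bucket input and any service curve, and with concave input and rate-latency service. We also obtained it for leaky-bucket input to a rate-latency tandem without cross traffic, where the threshold applies to each node separately and the burst is paid once.

Exact bounds remain open for general cross traffic and for an arbitrary pair of curves. Our upper bounds remain valid when the other packets have a prescribed minimum length, but they may then no longer be exact.
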